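# When Switching Is Optimal for Learning-Augmented Online Covering

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning-augmented covering algorithm receives a predicted solution in advance. It should pay at most $1+\varepsilon$ times the cost of the prediction when the prediction is feasible, and at most $R$ times the optimum always. Switching between the prediction and an $\alpha$-competitive algorithm gives $R=O(\alpha/\varepsilon)$. Grigorescu, Lin, and Song asked for which problems such black-box strategies are optimal.

We answer this question, up to constant factors, for covering problems with subadditive costs that satisfy two conditions familiar from set cover: resources can be duplicated at any price, and the input can demand a specific resource. For every such problem the optimal robustness is $\Theta(\alpha+\beta/\varepsilon)$, where $\beta$ depends only on the problem. We bound $\beta$ from both sides through a classical quantity $\psi(K)$, the competitive ratio when all possible requests together can be served at $K$ times a given bound on the optimum. Switching is optimal if and only if $\psi(\alpha)=\Omega(\alpha)$. The upper bounds come from a black-box reduction that changes the price of the advice.

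Switching is optimal for covering linear programs, but not for online Steiner tree. With $k$ terminals and $\varepsilon\ge 1/k$, the optimal robustness for Steiner tree is $\Theta(\log k+1/\varepsilon)$, and it is attained deterministically in polynomial time.

## 1 Introduction

An online algorithm commits to decisions before it has seen its whole input, and its competitive ratio measures what this costs. Learning-augmented algorithms [LV21, PSK18] try to avoid the loss by consulting a prediction. They are judged by their *consistency*, the guarantee relative to the advice, and their *robustness*, the guarantee relative to the optimum.

**Online covering and switching.** For covering problems the natural advice is a solution, given in advance. Primal-dual methods that use such advice were developed for set cover [BMS20], covering linear programs [GLS+22], and convex objectives [GLS24].

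There is also a much simpler strategy, which [GLS+22] attributes in this setting to Roie Levin. Follow a classical $\alpha$-competitive algorithm until it is about to spend more than $\varepsilon$ times the cost of the advice, and then buy the advice. This is $(1+\varepsilon)$-consistent and $O(\alpha/\varepsilon)$-robust. Its success led Grigorescu, Lin, and Song [GLS24, Section 1.2.4] to ask which problems are solved optimally by black-box use of classical algorithms, and for necessary and sufficient conditions under which switching is near-optimal.

**Our contributions at a glance.** We give such a condition for covering problems that satisfy the closure property below. The optimal tradeoff always has the same two-parameter form, and a single value of a classical competitive ratio decides whether switching attains it. When switching falls short, a different black-box reduction does better. For Steiner tree, that reduction gives consistency $1+1/\log k$ with robustness $O(\log k)$, where switching guarantees $O(\log^2 k)$.

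**Organization.** Section 1.1 defines the model, Section 1.2 states the results, and Section 1.3 discusses related work. Section 2 determines the form of the tradeoff. Section 3 presents the repricing framework and its lower bound. Section 4 characterizes the optimality of switching. Section 5 contains the applications, and Section 6 lists open problems.

### 1.1 Preliminaries

Logarithms are in base 2, and $0<\varepsilon\le1$. The general results hold when all algorithms are deterministic. They also hold when all algorithms are randomized against an oblivious adversary, in which case costs denote expectations.

**Online covering.** An *instance* $I$ has three parts, all known in advance.

- A solution space $X=\prod_j X_j$, where each $X_j$ is $\{0,1\}$ or an interval $[0,u_j]$. Let $u$ be its largest element. We write $x\oplus y=\min(x+y,u)$ and $x\vee y=\max(x,y)$, coordinatewise.
- A continuous monotone cost $f$ that vanishes only at $0$ and is *subadditive*: $f(x\oplus y)\le f(x)+f(y)$.
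- A family of admissible *requests*, each a nonempty, closed, upward-closed subset of $X$.

Requests arrive one at a time. The algorithm maintains a non-decreasing solution that lies in every request seen so far. This covers weighted set cover, network design, and covering programs with linear or norm objectives.

A *problem* is a class of instances, possibly with a cap on the number of requests. Its optimal competitive ratio is $\alpha$. We assume that $\alpha<\infty$ and that some input has $\mathsf{OPT}>0$.

**Definition 1.1.** For $z\in X$ and $\mu>0$, the *repriced instance* $I[z,\mu]$ has solutions $(x,y)\in X\times X$ with $y\le z$, and cost $f(x)+\mu f(y)$. A pair satisfies a request if $x\oplus y$ does. A problem is *closed* if it contains $I[z,\mu]$ whenever it contains $I$.

Thus $I[z,\mu]$ offers a second copy of $z$ at $\mu$ times its price. For Boolean variables with arbitrary positive linear costs, closure only means that parallel copies of a resource are allowed. This does not affect classical algorithms, which can ignore all but the cheapest copy.

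**Online covering with advice.** The algorithm receives advice $z\in X$ in advance, and we write $\mathsf{ADV}=f(z)$. Besides requests, the input may contain *orders*. An order $w\in X$ demands that the solution be at least $w$. For covering linear programs, an order is just a set of one-variable constraints. Our lower bounds use orders unless stated otherwise. Our upper bounds hold with or without them.

**Definition 1.2.** An algorithm is *$(1+\varepsilon)$-consistent* if it pays at most $(1+\varepsilon)\mathsf{ADV}$ on every input that $z$ satisfies. It is *$R$-robust* if it pays at most $R\cdot\mathsf{OPT}$ on every input. We write $R(\varepsilon)$ for the infimum of the robustness of $(1+\varepsilon)$-consistent algorithms for the problem.

**The hinted ratio.** The next quantity involves neither orders nor untrusted information.

**Definition 1.3.** For $K\ge1$, the *hinted ratio* $\psi(K)$ is the infimum of all $\varphi$ with the following property. For every instance, every $L>0$, and every solution $z$ with $f(z)\le KL$, some online algorithm pays at most $\varphi L$ on all request sequences that are satisfied by $z$ and have $\mathsf{OPT}\le L$. We call $z$ the *hint*.

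In other words, we restrict the classical problem to request families that can be served in their entirety at cost $KL$. We have
$$1\le\psi(K)\le\min\{K,\alpha\},\qquad \psi(K)\text{ is non-decreasing},\qquad \psi(K)/K\text{ is non-increasing}.\tag{1}$$
For the lower bound, take $z$ optimal and $L=\mathsf{OPT}$. For the upper bounds, buy $z$ or ignore it. The last property follows by enlarging $L$.

### 1.2 Our Contributions

#### 1.2.1 The tradeoff for online covering

**Theorem 1.4 (Informal).** *For every closed covering problem, with orders allowed, there is a number $\beta$ such that $R(\varepsilon)=\Theta(\alpha+\beta/\varepsilon)$ for all $\varepsilon$, with absolute constants. Moreover,*
$$\frac14\sup_{K\ge1}\frac{\psi(K)^2}{K}\;\le\;\beta\;\le\;16\sum_{j\ge0}\frac{\psi(2^j)^2}{2^j}.$$

The formal versions are Theorems 2.3 and 3.1. The two bounds on $\beta$ differ by a factor of at most $O(\log 2\alpha)$. They agree up to a constant whenever the sum is dominated by its largest term.

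The threshold is at the square root. If $\psi(K)=O(K^c)$ for a fixed $c<1/2$, then $R(\varepsilon)=\Theta(\alpha+1/\varepsilon)$. Consistency $1+1/\alpha$ then costs only a constant factor in robustness.

#### 1.2.2 When is switching optimal?

We call switching *optimal* for a family of problems if its guarantee cannot be improved by more than a constant factor. That is, $R(\varepsilon)=\Omega(\alpha/\varepsilon)$ uniformly over the family and over $\varepsilon$.

**Theorem 1.5 (Informal).** *For a family of closed covering problems, with orders allowed, switching is optimal if and only if $\psi(\alpha)=\Omega(\alpha)$. If the advice is instead revealed online, switching is optimal for every such family.*

The formal versions are Theorems 4.1 and 4.2. The criterion asks whether it helps to know, in advance, a feasible solution that is only as good as the classical guarantee.

#### 1.2.3 Applications

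Both cases of the criterion occur among standard problems.

| Problem | Optimal robustness $R(\varepsilon)$ |
|---|---|
| Covering LPs with row sparsity $d\ge4$ | $\Theta(\log d/\varepsilon)$ |
| Weighted hitting set, rectangles on $n$ points | $\Omega(\log n/\varepsilon)$ |
| Weighted hitting set, intervals on $n$ points | $\Theta(\log n+1/\varepsilon)$ |
| Steiner tree, $k$ terminals, $\varepsilon\ge1/k$ | $\Theta(\log k+1/\varepsilon)$ |

The Steiner tree bound holds with or without orders, and it requires the most work. To bound its hinted ratio, we let the vertices of the hint vote for a tree of half the size.

### 1.3 Additional Prior Works

**Combining algorithms and tight tradeoffs.** Switching between online algorithms goes back to [FKL+91], and its use with predictions to [MNS12, PSK18]. Tight tradeoffs are known for individual problems, such as ski rental [WZ20] and online vertex cover [LRL26]. General frameworks for covering give upper bounds for multiple predictions [AGKP22] and for predicted requests [APT22, JSV25]. Lowering the price of a predicted solution was used for offline approximation in [AEPV24].

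**Steiner tree with predictions.** Xu and Moseley [XM22] and Azar, Panigrahi, and Touitou [APT22] obtain constant consistency, with ratios logarithmic in the number of mispredicted terminals. Bernardini et al. [BLM+22] give bounds that are additive in the cost of covering the mispredicted terminals. These results do not address consistency close to 1. They also give no sublinear bound on $\psi(K)$, since a hint may contain arbitrarily many vertices that are never requested.

**Ideas we borrow.** Buying a short piece of a predicted tree along with each greedy connection is an idea of [XM22]. Our voting argument uses maximal lotteries [Fis84] and is modeled on stable committee selection [CJMW19, JMW20]. Its rounding step combines filtering [STA97] with moat packing [GW95]. Our algorithm for intervals is a weighted variant of the ranking method of [ES14].

## 2 The Form of the Tradeoff

We separate spending inside the advice from spending outside it. Fix an instance and advice $z$, and consider inputs without orders that $z$ satisfies. An algorithm is *$(\varepsilon,\sigma)$-split* if, on these inputs, it maintains non-decreasing vectors $x$ and $y\le z$ such that $x\oplus y$ is feasible and
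$$f(x)\le\varepsilon\,\mathsf{ADV},\qquad f(x)+f(y)\le\sigma\,\mathsf{OPT}.$$

**Lemma 2.1.** *If every instance and advice admit an $(\varepsilon,\sigma)$-split algorithm, then $R(\varepsilon)\le\sigma+\alpha+1$.*

*Proof.* Pass the requests to the split algorithm until $z$ first violates a request or an order. Pass all remaining requests to a classical algorithm, whose solution we call $x'$. Let $w$ be the coordinatewise maximum of the orders so far, and output $x\oplus(y\vee w)\oplus x'$.

If $z$ satisfies the input, then $x'=0$ and $y\vee w\le z$, so the cost is at most $f(x)+f(z)\le(1+\varepsilon)\mathsf{ADV}$. On any input the cost is at most $f(x)+f(y)+f(w)+f(x')$, and $f(w)\le\mathsf{OPT}$. ∎

Conversely, a consistent algorithm can trade the two kinds of spending at any rate, with their product fixed.

**Lemma 2.2.** *Suppose a closed problem has a $(1+\varepsilon)$-consistent, $R$-robust algorithm. For every instance $I$, solution $z$, and $\rho>0$, there is an online algorithm that maintains a feasible solution $x\oplus y$ with $y\le z$ and, on request sequences satisfied by $z$, guarantees*
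$$f(x)\le\frac{\varepsilon R}{\rho}\,f(z),\qquad f(y)\le\rho\,\mathsf{OPT}.$$

*Proof.* Put $\mu=R/\rho$. Run the given algorithm on $I[z,\mu]$ with advice $(0,z)$, and let $(x,y)$ be its solution. The optimum of $I[z,\mu]$ is at most $\mathsf{OPT}$, so robustness gives $\mu f(y)\le R\cdot\mathsf{OPT}$.

Now append the order $(0,z)$ to the input. The advice satisfies this longer input, on which the algorithm pays at least $f(x)+\mu f(z)$. Consistency bounds this by $(1+\varepsilon)\mu f(z)$. Hence $f(x)\le\varepsilon\mu f(z)$. ∎

It follows that one point of the tradeoff curve can be transported to every other value of $\varepsilon$.

**Theorem 2.3.** *For a closed problem, let $\beta=\inf_{0<\varepsilon\le1}\varepsilon R(\varepsilon)$. Then, for every $\varepsilon$,*
$$\max\{\alpha,\ \beta/\varepsilon\}\le R(\varepsilon)\le4\alpha+2\beta/\varepsilon.$$

*Proof.* An $R$-robust algorithm is $R$-competitive when given advice $0$. Together with the definition of $\beta$, this proves the lower bound.

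Fix $\gamma>\alpha$ and $b>\beta$. Choose a $(1+\varepsilon_0)$-consistent, $R_0$-robust algorithm with $\varepsilon_0R_0\le b$. We build a split algorithm in two stages.

As long as the optimum of the requests so far is at most $\varepsilon\mathsf{ADV}/(2\gamma)$, use a $\gamma$-competitive algorithm and count its purchases as part of $x$. This stage costs at most $\min\{\varepsilon\mathsf{ADV}/2,\ \gamma\mathsf{OPT}\}$.

For the remaining requests, apply Lemma 2.2 to the chosen algorithm with $\rho=2b/\varepsilon$. This adds at most $\varepsilon\mathsf{ADV}/2$ to $f(x)$ and gives $f(y)\le(2b/\varepsilon)\mathsf{OPT}$. If the second stage is reached at all, then $\varepsilon\mathsf{ADV}/2<\gamma\mathsf{OPT}$.

The algorithm is therefore $(\varepsilon,2\gamma+2b/\varepsilon)$-split. Apply Lemma 2.1, use $\alpha\ge1$, and let $\gamma\to\alpha$ and $b\to\beta$. ∎

## 3 A Repricing Framework for Online Covering

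Switching has two modes: it ignores the advice, or it buys all of it. Our framework moves between these extremes. It offers the advice to a hinted algorithm at an artificial price. A low price steers that algorithm toward the advice, which helps consistency and hurts robustness. We choose a new price whenever the optimum doubles.

Suppose that for each $K\in\{1,2,4,\dots\}$ we have hinted algorithms with ratio $\varphi(K)$, where $\varphi$ is non-decreasing and $1\le\varphi(K)\le\gamma$. Put
$$S=\sum_{K\in\{1,2,4,\dots\}}\frac{\varphi(K)^2}{K},\qquad \rho=\frac{4S}{\varepsilon}.$$

> **Algorithm 1 (Repricing).** Ignore requests while the optimum is zero. For each later request:
>
> 1. Let $L=2^i$, $i\in\mathbb Z$, be the least power of two that is at least the optimum of the requests so far. The requests with a given $L$ form *phase $L$*.
> 2. If $\rho L\ge\mathsf{ADV}$, set $(x_L,y_L)=(0,z)$.
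> 3. Otherwise, let $K_L$ be the least $K\in\{1,2,4,\dots\}$ with $\varphi(K)/K\le\rho L/\mathsf{ADV}$, and put $\mu_L=K_LL/\mathsf{ADV}$. Pass the request to this phase's own hinted algorithm, run on $I[z,\mu_L]$ with hint $(0,z)$ and parameters $K_L$ and $L$. Call its solution $(x_L,y_L)$.
> 4. Maintain $x=\bigoplus_Lx_L$ and $y=\bigvee_Ly_L$.

**Theorem 3.1.** *For a closed problem, Algorithm 1 is $(\varepsilon,4\gamma+16S/\varepsilon)$-split. Moreover,*
$$\frac14\sup_{K\ge1}\frac{\psi(K)^2}{K}\le\beta\le16\sum_{j\ge0}\frac{\psi(2^j)^2}{2^j}.$$

*Proof.* In step 3, the number $K_L$ exists because $\varphi$ is bounded. The hint costs $\mu_L\mathsf{ADV}=K_LL$, and the optimum of the phase is at most $L$. Hence
$$f(x_L)+\mu_Lf(y_L)\le\varphi(K_L)L.\tag{2}$$
The solution $x\oplus y$ is feasible because it dominates every $x_L\oplus y_L$.

**Robustness.** By (2), we have $f(x_L)\le\gamma L$ and
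$$f(y_L)\le\frac{\varphi(K_L)}{K_L}\,\mathsf{ADV}\le\rho L.$$
Both bounds also hold in step 2. The values of $L$ sum to less than $4\mathsf{OPT}$, so $f(x)+f(y)\le4(\gamma+\rho)\mathsf{OPT}$.

**Consistency.** In step 3 we have $\rho L/\mathsf{ADV}<1\le\varphi(1)$, so $K_L\ge2$. If $K_L=K$, then minimality gives
$$\frac{\rho L}{\mathsf{ADV}}<\frac{\varphi(K/2)}{K/2}\le\frac{2\varphi(K)}{K}.$$
The values of $L$ with $K_L=K$ are distinct powers of two. Their sum is therefore at most $4\varphi(K)\mathsf{ADV}/(\rho K)$. By (2),
$$f(x)\le\sum_K\frac{4\varphi(K)^2}{\rho K}\,\mathsf{ADV}=\varepsilon\,\mathsf{ADV}.$$

**Bounds on $\beta$.** Take $\varphi=(1+\eta)\psi$ and $\gamma=(1+\eta)\alpha$, and let $\eta\to0$. Lemma 2.1 gives
$$R(\varepsilon)\le6\alpha+\frac{16}{\varepsilon}\sum_{j\ge0}\frac{\psi(2^j)^2}{2^j}.$$
Multiplying by $\varepsilon$ and letting $\varepsilon\to0$ proves the upper bound.

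For the lower bound, take a $(1+\varepsilon)$-consistent, $R$-robust algorithm. If $f(z)\le KL$ and $\mathsf{OPT}\le L$, the algorithm of Lemma 2.2 pays at most $(\varepsilon RK/\rho+\rho)L$ for any choice of its parameter $\rho$. Choosing $\rho=\sqrt{\varepsilon RK}$ gives
$$\psi(K)\le2\sqrt{\varepsilon RK}.\tag{3}$$
Thus $\varepsilon R\ge\psi(K)^2/(4K)$. ∎

**Remark 3.2.** Let $s=\sup_K\psi(K)^2/K$. By (1), each term of the sum is at most $\min\{K,s,\alpha^2/K\}$. The sum is therefore $O(s\log(2\alpha/s))$, which bounds the gap in Theorem 3.1.

**Remark 3.3.** In step 1, the optimum can be replaced by the running maximum of a constant-factor upper estimate. This loses a constant factor in robustness and nothing in consistency. The reduction then runs in polynomial time whenever its subroutines do.

## 4 The Optimality of Switching

**Theorem 4.1.** *Every closed problem satisfies*
$$\frac{\psi(\alpha)^2}{4\alpha}\le\beta\le128\,\psi(\alpha).$$
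*Consequently, switching is optimal for a family of closed problems if and only if $\psi(\alpha)=\Omega(\alpha)$ on that family.*

*Proof.* The lower bound is the case $K=\alpha$ of Theorem 3.1.

For the upper bound, put $s=\psi(\alpha)\le\alpha$. By (1),
$$\frac{\psi(K)^2}{K}\le
\begin{cases}
K& K\le s,\\
s^2/K& s<K\le\alpha,\\
s^2K/\alpha^2&\alpha<K\le\alpha^2/s,\\
\alpha^2/K& K>\alpha^2/s.
\end{cases}$$
Over the powers of two, each range contributes a geometric sum of at most $2s$. Theorem 3.1 gives $\beta\le16\cdot8s$.

Finally, switching is optimal precisely when $\beta=\Omega(\alpha)$, by the definition of $\beta$. ∎

Any improvement over switching depends on seeing the advice early. In the *online advice* model, the $t$-th item of the input comes with a solution $z_t\ge z_{t-1}$. The advice is *valid* as long as each $z_t$ satisfies the first $t$ items. Consistency is required for valid advice and is measured against the final cost $f(z_T)$. Let $R_{\rm on}(\varepsilon)$ be the optimal robustness in this model.

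**Theorem 4.2.** *Every closed problem satisfies*
$$\frac{\alpha}{4\varepsilon}\le R_{\rm on}(\varepsilon)\le\Big(1+\frac1\varepsilon\Big)\alpha+1.$$

*Proof.* Let $b_t$ be the solution of a $\gamma$-competitive algorithm for the requests, where $\gamma>\alpha$.

The upper bound is the usual switching rule. Buy every order. At time $t$, buy $z_t$ if the advice is still valid and $\varepsilon f(z_t)<f(b_t)$, and otherwise buy $b_t$. Here buying means taking the coordinatewise maximum. For valid advice, the last $b_t$ bought costs at most $\varepsilon f(z_T)$, and all other purchases lie below $z_T$. On any input, the total cost is at most $(1+1/\varepsilon)f(b_T)+\mathsf{OPT}$.

For the lower bound, put $\mu=1/(2\varepsilon)$. Run a $(1+\varepsilon)$-consistent, $R$-robust algorithm on $I[u,\mu]$ with advice $(0,b_t)$, conditioning on any random choices that generate $b_t$. Let $(x,y)$ be its solution.

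Robustness gives $f(y)\le2\varepsilon R\cdot\mathsf{OPT}$. Appending the order $(0,b_T)$, as in Lemma 2.2, gives $f(x)\le\varepsilon\mu f(b_T)=f(b_T)/2$. Thus $x\oplus y$ defines a classical algorithm for $I$ with ratio $\gamma/2+2\varepsilon R$. Letting $\gamma\to\alpha$ gives $\alpha\le\alpha/2+2\varepsilon R$. ∎

## 5 Applications

### 5.1 Problems with a Master Key

A *key* is an extra variable $\kappa$, with an arbitrary linear price, that can serve every request. We consider two settings.

- In a Boolean problem, $\kappa\in\{0,1\}$, and $\kappa=1$ satisfies all requests.
- In a covering program with a positively homogeneous cost, $\kappa\in[0,1]$, and each constraint $\langle a,x\rangle\ge1$ becomes $\langle a,x\rangle+\kappa\ge1$. We take the bounds $u_j$ large enough that $a_ju_j\ge1$ whenever $a_j>0$.

**Proposition 5.1.** *Let a problem of either kind have ratio $\alpha$. Any problem containing its instances with one added key has $\psi(\alpha)\ge\alpha/8$. Any problem containing its instances with two added keys has $R(\varepsilon)\ge\alpha/(256\varepsilon)$.*

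*Proof.* Suppose ratio $\varphi$ is achievable for $K=\alpha$ when the hint is the key. We construct a classical algorithm for the original problem, using the phases of Algorithm 1.

In phase $L$, price the key at $\alpha L$ and run the hinted algorithm. Its solution $(x,\kappa)$ has $f(x)\le\varphi L$ and $\kappa\le\varphi/\alpha$, in expectation if it is randomized. Independently run a $\gamma$-competitive algorithm on the phase, with solution $x'$. Then $x\oplus\kappa x'$ is feasible and costs at most $\varphi(1+\gamma/\alpha)L$.

Summing over phases and letting $\gamma\to\alpha$ gives $\alpha\le8\varphi$.

Repricing a key just adds a second key. So the proof of (3) applies to the problem with two keys and provides $\varphi=2\sqrt{\varepsilon R\alpha}$. Hence $R\ge\alpha/(256\varepsilon)$. ∎

Covering LPs with row sparsity $d$ have $\alpha=\Theta(\log d)$. The upper bound is from [GN14], and the standard lower bound is recalled in Section 5.2. Two keys raise the sparsity by two. Together with switching, this gives $R(\varepsilon)=\Theta(\log d/\varepsilon)$ for $d\ge4$.

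### 5.2 Online Hitting Set

We are given weighted points at $n$ distinct locations on a line. Each request is an interval, from which some point must be bought. Allowing several points at one location makes this problem closed.

**Theorem 5.2.** *Weighted hitting set for intervals has $\psi(K)=O(\log2K)$. Consequently, $R(\varepsilon)=\Theta(\log n+1/\varepsilon)$ for $n\ge2$.*

*Proof.* Keep only the cheapest point at each location, and move the hint to those points. Let $N_j$ and $n_j$ count the points of weight greater than $2^{j-1}$ in the hint and in an optimal solution, respectively. For each $j\in\mathbb Z$, arrange these $N_j$ hint points in a balanced binary search tree.

A request has *level* $j$ if its minimum weight lies in $(2^{j-1},2^j]$. Such a request contains a node of the $j$-th tree. Its *pivot* is the highest node that it contains. On each side of the pivot, including the pivot itself, buy the nearest point of weight at most $2^j$, if there is one. One of these points serves the request. Each pivot used at level $j$ costs at most $2^{j+1}$ in total.

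Two level-$j$ requests with distinct pivots of equal depth are disjoint, because the lowest common ancestor of the pivots separates them. Each contains an optimal point of weight greater than $2^{j-1}$. So at most $\min\{2^t,n_j\}$ pivots of depth $t$ are used. If $n_j>0$, the total number at level $j$ is at most
$$n_j\big(3+\max\{0,\log(N_j/n_j)\}\big)\le n_j(3+\log K)+N_j/K.$$
Since $\sum_j2^jn_j\le4L$ and $\sum_j2^jN_j\le4KL$, the cost is at most $8(4+\log K)L$.

With all points as the hint, each tree has at most $1+\log n$ layers, so $\alpha=O(\log n)$. For a matching lower bound, take unit weights and repeatedly request a uniformly random half of the previous interval. Each discarded half contains expected purchases of at least $1/2$, while $\mathsf{OPT}=1$. This argument also applies to fractional solutions.

Theorem 3.1 now gives $\beta=\Theta(1)$, and Theorem 2.3 finishes the proof. ∎

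The answer changes in the plane. Place the $i$-th point at $(i,n+1-i)$. The interval $[a,b]$ becomes the rectangle $[0,b]\times[0,n+1-a]$, and a point at the origin is a key. By Proposition 5.1, hitting set for axis-parallel rectangles has $R(\varepsilon)=\Omega(\log n/\varepsilon)$.

### 5.3 Online Steiner Tree

We are given an undirected graph with positive edge weights and a root $o$. At most $k$ terminals arrive, and each must be connected to $o$. Allowing parallel edges makes the problem closed. The greedy algorithm and the diamond graphs of [IW91] show that $\alpha=\Theta(\log k)$, for deterministic and randomized algorithms alike.

**Theorem 5.3.** *Let $k\ge2$. Online Steiner tree has a deterministic polynomial-time algorithm that is $(1+\varepsilon)$-consistent and $O(\log k+1/\varepsilon)$-robust. For $\varepsilon\ge1/k$, every $(1+\varepsilon)$-consistent algorithm has robustness $\Omega(\log k+1/\varepsilon)$, even if it is randomized and the input contains no orders.*

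We first show that any tree can be halved so that few of its vertices are much closer to any given competitor than to the smaller tree. In the next lemma, a *tree* is a subtree of the graph that contains $o$, and $|T|$ is its number of edges. The function $d$ is the graph distance.

**Lemma 5.4.** *Given a tree $T$ in a connected unweighted graph $(V,E)$, one can find in polynomial time a tree $T'$ with $|T'|\le|T|/2$ such that, for every tree $O$,*
$$\#\{p\in V(T):\ 4\,d(p,O)<d(p,T')\}\le512\,|O|.$$

*Proof.* Assume $m=|T|>0$. Put $P=V(T)\setminus\{o\}$ and $B=m/32$.

**An election among fractional trees.** A *candidate* is a pair $(x,F)$. Here $x\in\mathbb R_{\ge0}^E$ satisfies $x(E)\le B$. For each $p\in P$, $F_p$ is the cumulative distribution function of a random radius in $\{0,\dots,d(p,o)\}$. We require
$$x(\delta(U))\ge F_p(s)\quad\text{whenever}\quad\{v:d(p,v)\le s\}\subseteq U\subseteq V\setminus\{o\},\tag{4}$$
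where $\delta(U)$ is the set of edges leaving $U$. The candidates form a polytope. It is nonempty, since we may take $x=0$ and every radius equal to $d(p,o)$.

Each $p\in P$ votes for the smaller radius. Define
$$M(F,G)=\sum_{p\in P}\mathbb E\,\mathrm{sign}(Y_p-X_p),$$
where $X_p\sim F_p$ and $Y_p\sim G_p$ are independent. This payoff is bilinear and antisymmetric. By the minimax theorem, some candidate $(x,G)$ satisfies $M(F,G)\le0$ against every candidate $(x',F)$. Condition (4) has a polynomial-size formulation by flows, so $(x,G)$ can be found by linear programming.

Let $m_p$ be the least $s$ with $G_p(s)\ge1/2$.

**Few vertices prefer $O$.** Write $d_p=d(p,O)$, and let $N$ count the $p\in P$ with $d_p<m_p$. We claim that $N\le512|O|$.

Put $\theta=|O|/B$. If $\theta>1/2$, then $N\le m<64|O|$. Otherwise, let $x'=(1-\theta)x+\mathbf 1_O$, so that $x'(E)\le B$. Let $Y_p'$ be an independent copy of $Y_p$. Define $X_p=d_p$ with probability $\theta$, and $X_p=\min\{d_p,Y_p'\}$ otherwise.

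This defines a candidate $(x',F)$. For $s<d_p$, we have $F_p(s)=(1-\theta)G_p(s)$. For $s\ge d_p$, the tree $O$ crosses every cut in (4).

Pointwise,
$$\mathrm{sign}\big(Y_p-\min\{d_p,Y_p'\}\big)\ge\mathrm{sign}(Y_p-Y_p')+\mathbf 1[d_p<Y_p\le Y_p'].$$
The first term on the right has mean zero. By symmetry, the second has mean at least $\Pr[Y_p>d_p]^2/2$, which is at least $1/8$ if $d_p<m_p$. Therefore
$$0\ge M(F,G)\ge-\theta m+(1-\theta)N/8.$$
This gives $N\le16\theta m=512|O|$.

**Rounding.** It remains to find $T'$ with $|T'|\le16B$ and $d(p,T')\le4m_p$ for all $p\in P$. Then $4d_p<d(p,T')$ implies $d_p<m_p$, and the lemma follows.

Start with $Z=\{o\}$ and $m_o=0$. Scan $P$ in non-decreasing order of $m_p$, adding $p$ to $Z$ if $d(p,Z)>4m_p$. At the end, $d(p,Z)\le4m_p$ for all $p\in P$, and
$$d(p,q)>4\max\{m_p,m_q\}\quad\text{for distinct }p,q\in Z.\tag{5}$$
Take a minimum spanning tree of $Z$ in the metric $d$, and realize its edges by shortest paths. Let $T'$ be a spanning tree of their union.

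For an integer $s\ge0$, join two points of $Z$ when their distance is at most $2s$. Let $\mathcal C_s$ be the set of resulting components that do not contain $o$. Kruskal's algorithm shows that
$$|T'|\le2\sum_{s\ge0}|\mathcal C_s|.$$

For $C\in\mathcal C_s$, put $U_{s,C}=\{v:d(v,C)\le s\}$. For fixed $s$, these sets are disjoint and avoid $o$. If an edge leaves $U_{s,C}$ from its endpoint $v$, then $d(v,Z)=s$, so $v$ determines both $s$ and $C$. Each edge thus lies in at most two of the cuts $\delta(U_{s,C})$.

Call $(s,C)$ *good* if some $p\in C$ has $m_p\le s$. By (4), a good pair has $x(\delta(U_{s,C}))\ge1/2$. There are therefore at most $4B$ good pairs.

By (5), every other pair has the form $(s,\{p\})$ with $s<m_p$. For each $p\in Z\setminus\{o\}$ there are at most $m_p$ such pairs. Again by (5), the $m_p$ pairs $(s,\{p\})$ with $m_p\le s<2m_p$ all exist, and they are good. Hence at least half of all pairs are good, and $|T'|\le2\cdot8B=m/2$. ∎

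We apply the lemma repeatedly to obtain a sequence of coarser and coarser hints.

**Lemma 5.5.** *Online Steiner tree has $\psi(K)=O(\log2K)$, achieved by a deterministic polynomial-time algorithm.*

*Proof.* Let $n$ be the number of vertices. If $K\ge n$, the greedy algorithm suffices.

Otherwise, delete the edges heavier than $KL$, which belong neither to the hint nor to an optimal solution, and keep the component of $o$. Replace each edge of weight $c$ by a path of $\lceil cn/L\rceil$ unit edges. We buy an original edge once all its unit edges have been bought, at a cost of at most $L/n$ per unit edge. It suffices to buy $O(n\log2K)$ unit edges.

In the new graph, the hint contains a tree $T_0$ that spans all terminals and has $|T_0|\le(K+1)n$. An optimal solution becomes a tree $O$ with $|O|\le2n$. Put $h=\lceil\log(K+1)\rceil$, and obtain $T_{i+1}$ from $T_i$ by Lemma 5.4 for $0\le i<h$. Then $|T_h|\le n$.

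**The algorithm.** We maintain a connected subgraph $H$, starting by buying $H=T_h$. Suppose a terminal $v$ arrives with $r_v=d(v,H)>0$. Its *index* is the largest $i$ with $d(v,T_i)\le r_v/100$. The index exists because $v\in T_0$, and it is less than $h$ because $T_h\subseteq H$. Let $p$ be a vertex of $T_i$ nearest to $v$. Buy:

1. a shortest path from $v$ to $H$;
2. a shortest path from $v$ to $p$;
3. the first $\lfloor r_v/100\rfloor$ edges of the path from $p$ to $o$ in $T_i$.

The last path is long enough, since $d(p,o)\ge0.99\,r_v$. Altogether we buy at most $2r_v$ edges.

Let $W_v$ be the vertex set of the third purchase, including $p$. It has more than $r_v/100$ vertices, all within distance $r_v/50$ of $v$. None of them was in $H$ before, so the sets $W_v$ are pairwise disjoint.

Fix an index $i$. For terminals of this index, put $D_v=d(v,T_{i+1})$, so that $D_v>r_v/100$. We bound $\sum r_v$ in two cases.

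**The case $D_v>r_v/10$.** Since $v\in O$, every $q\in W_v$ satisfies
$$d(q,T_{i+1})>\frac{r_v}{10}-\frac{r_v}{50}=\frac{4r_v}{50}\ge4\,d(q,O).$$
By Lemma 5.4 and the disjointness of the sets $W_v$, these terminals have $\sum r_v\le100\cdot512\,|O|$.

**The case $D_v\le r_v/10$.** Let $v'$ and $v$ be two such terminals, with $v'$ arriving first. Then $d(v',v)\ge r_v\ge10D_v$. Also $D_{v'}\le D_v+d(v',v)$. Hence
$$\frac{D_{v'}+D_v}{2}\le0.6\,d(v',v).$$
So the balls of radius $D_v/2$ around these terminals are disjoint. Each avoids $o\in T_{i+1}$, and therefore contains more than $D_v/2$ non-root vertices of $O$. It follows that $\sum D_v\le2|O|$ and $\sum r_v\le200|O|$.

Summing over the $h$ indices, we buy $n+O(h|O|)=O(n\log2K)$ unit edges. ∎

*Proof of Theorem 5.3.* By Lemma 5.5 and the greedy algorithm, we may take $\varphi(K)=\min\{C\log2K,\ \gamma\}$, where $C$ is an absolute constant and $\gamma=O(\log k)$. Then $S=O(1)$. The upper bound follows from Theorem 3.1 and Lemma 2.1. For polynomial time, use Remark 3.3 with the minimum spanning tree 2-approximation.

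The lower bound $\Omega(\log k)$ is the classical one. It remains to prove $\Omega(1/\varepsilon)$, and we may assume $1/k\le\varepsilon\le1/4$. Put $W=1/(4\varepsilon)$ and $\ell=\lceil2W\rceil\le k$. Join $o$ to a vertex $v$ by an edge $e$ of weight 1, and also by a path of $\ell$ equal edges with total weight $W$. The advice is this path.

Request $v$, and then all interior vertices of the path. A feasible solution omits at most one edge of the cycle. It costs at least $W$, and at least $W+1/2$ if it contains $e$. Consistency allows expected cost only $W+1/4$, so $e$ is bought with probability at most $1/2$.

Now consider the input that stops after $v$. With probability at least $1/2$, the algorithm has bought the whole path. Its expected cost is at least $1/(8\varepsilon)$, while $\mathsf{OPT}\le1$. ∎

## 6 Conclusion

For closed covering problems with orders, the optimal robustness is $\Theta(\alpha+\beta/\varepsilon)$, and the value $\psi(\alpha)$ decides whether switching attains it. Once $\psi$ grows polynomially slower than $\sqrt K$, repricing is an optimal black-box reduction.

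Theorem 3.1 leaves a gap of up to $O(\log2\alpha)$ in $\beta$ when many scales contribute comparably to its sum. We do not know whether $\psi$ alone determines $\beta$ in that regime. The gap affects neither the criterion for switching nor our applications.

It would be interesting to determine $\psi$ for Steiner forest and undirected buy-at-bulk network design. Lemma 5.4 relies on a common root and does not extend directly. Our characterization also does not cover packing, or classes of objectives that are not closed, such as convex objectives with monotone gradients and a fixed growth exponent.
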